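# The Integrality Ratio of Packing Element-Disjoint Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph with $t$ terminals, the natural linear programming relaxation of packing element-disjoint Steiner trees has integrality ratio $O(\log t)$. We determine, up to absolute constants, how far this bound improves as the optimum grows. Among instances with fractional optimum at least $\Phi\ge3$, the worst ratio is $\Theta(1+\max\{0,\ln(t/\ln\Phi)\})$. The lower bound comes from bipartite examples. It shows that the logarithmic loss persists at optimum $\exp(t^{1-\varepsilon})$, for every fixed $\varepsilon>0$. The matching upper bound is an existence theorem for all undirected graphs, and gives a constant ratio once the fractional optimum reaches $2^t$. Hence, for each fixed $t$, the optimal value can be estimated in polynomial time within a factor independent of $t$.

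**Key Words and Phrases:** Steiner tree packing, element connectivity, integrality ratio, lower bounds, gammoids

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected undirected graph with a set $T$ of $t\ge2$ *terminals*. The other nodes are *Steiner nodes*, and the edges and Steiner nodes together are the *elements*. The problem **IUV** asks for the largest number $\varphi$ of trees that each contain $T$ and pairwise share no element. An instance is *bipartite* if every edge joins a terminal to a Steiner node. With one variable for each Steiner tree $F$, the natural relaxation is

$$\varphi_f=\max\Big\{\sum_F x_F\;:\;\sum_{F\ni a}x_F\le1\text{ for every element }a,\quad x\ge0\Big\}.$$

Both $\varphi$ and $\varphi_f$ are at most the element connectivity $k$, the least number of elements whose removal separates two terminals.

Cheriyan and Salavatipour [2007] found $\Omega(k/\log n)$ disjoint trees, where $n=|V|$, and deduced that $\varphi_f/\varphi=O(\log n)$. They pass to a bipartite instance by the reduction of Hind and Oellermann [1996] and colour its Steiner nodes at random. The guarantee holds with $t$ in place of $n$ [Călinescu et al. 2009; see also Chekuri and Korula 2014]:

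$$\varphi=\Omega(k/\log t).\tag{1}$$

Against connectivity, the logarithm is unavoidable [Feige et al. 2002; Bang-Jensen and Thomassé 2003]. Constant factors are known for bipartite instances of bounded Steiner degree [Frank et al. 2003] and for edge-disjoint trees [Lau 2004]. The general problem is hard to approximate within $\Omega(\log n)$ [Cheriyan and Salavatipour 2006], and it is APX-hard already for three terminals [Aazami et al. 2012].

These results leave open whether the logarithmic integrality ratio is a phenomenon of small optima. In a bipartite instance the Steiner nodes have at most $2^t$ different neighbourhoods, so grouping them and rounding down a basic solution loses at most $2^t$ trees. This argument does not carry over to general graphs, because the reduction to bipartite instances only promises to preserve $k$. To our knowledge, no bound below $O(\log t)$ was known for general graphs, however large $\varphi_f$ is.

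We settle the question for all values of $t$ and $\varphi_f$. Put

$$\gamma(t,\Phi)=1+\max\{0,\ \ln(t/\ln\Phi)\}.$$

**THEOREM 1.1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) For every $t\ge2$ and $\Phi\ge3$ there is a bipartite instance with $t$ terminals such that $\varphi_f\ge\Phi$ and $\varphi_f/\varphi\ge c_1\gamma(t,\Phi)$.*

*(b) Every instance with $t$ terminals and $\varphi_f\ge3$ satisfies $\varphi_f/\varphi\le c_2\gamma(t,\varphi_f)$.*

Thus the promise $\varphi_f\ge\Phi$ forces a bounded ratio exactly when $\Phi=2^{\Omega(t)}$.

**COROLLARY 1.2.** *There is an absolute constant $c$ such that, for each fixed $t$, the value $\varphi$ can be estimated within a factor $c$ in polynomial time.*

The proof of part (b) is topological in one step and does not give a polynomial-time construction of the trees.

Here is an outline. Section 2 gives the examples. For part (b), we reserve some Steiner nodes as *hubs*, assign them to the future trees, and join hubs and terminals by disjoint paths. Section 3 proves a cut condition that guarantees such paths. The key observation is that an optimal dual solution turns this routing problem into one with a single commodity. Section 4 chooses the hubs so that they do not obstruct each other's paths. Section 5 assigns them in two stages. The first stage costs a factor $O(\gamma)$ and leaves each tree with few components. The second joins those components at constant cost, which is possible because few kinds of connection remain to be made.

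## 2. THE EXAMPLES

We prove Theorem 1.1(a). Write $\gamma=\gamma(t,\Phi)$. If $\gamma$ is below an absolute constant, any bipartite instance with $\varphi_f\ge\Phi$ will do. Otherwise let $g=\lfloor\gamma/2\rfloor$ and $\Delta=8g^2$, and let $N$ be the least multiple of $\Delta+1$ with $N\ge2\Phi$. Since $t\ge e^{2g-1}\ln\Phi$ and $g\Delta\ln(N\Delta)=O(g^4\ln\Phi)$, we may assume

$$(t-1)e^{-g}>g\Delta\ln(N\Delta).\tag{2}$$

Let $\Gamma$ be a disjoint union of cliques $K_{\Delta+1}$, with $N$ vertices in all. The Steiner nodes of $G$ are the edges of $\Gamma$. One terminal is adjacent to all of them. Every other terminal chooses a uniformly random edge at each vertex of $\Gamma$, independently, and is adjacent to the chosen edges.

Call $A\subseteq E(\Gamma)$ a *cover* if every terminal has a neighbour in $A$. Packing Steiner trees in $G$ is the same as packing covers. The edges at any vertex of $\Gamma$ form a cover. Giving each of these weight $1/2$ shows that $\varphi_f\ge N/2$.

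Let $f_a(A)$ be the fraction of the edges at vertex $a$ that lie in $A$, and put

$$\operatorname{wt}(A)=-\sum_a\ln(1-f_a(A))\in[0,\infty].$$

A random terminal misses $A$ with probability $e^{-\operatorname{wt}(A)}$. So a set of weight at most $g$ is a cover with probability at most $\exp(-(t-1)e^{-g})$. By (2) and a union bound, we can fix $G$ so that *every cover with at most $g\Delta$ edges has weight greater than $g$*.

Consider a family of disjoint covers. Discard those with more than $g\Delta$ edges; there are at most $N/(2g)$ of them. A remaining cover $A$ *owns* $a$ if $f_a(A)>1/2$. A vertex has at most one owner, and a cover owns at most $4g$ vertices.

For an owned vertex, count the incident edges that its owner lacks. Within a clique, sort these counts as $m_1\le m_2\le\cdots$. Among the first $i$ vertices, at least $i(i-4g)/2$ pairs have different owners, and the edge joining such a pair is counted at one of its ends. Hence $m_i\ge(i-4g)/2\ge i/4$ for $i\ge8g$. Discard the owners of the first $8g$ vertices of each clique, which removes at most $N/g$ covers.

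We bound the total weight of the covers that remain. Terms with $f_a\le1/2$ are at most $2f_a$, so they contribute at most $2N$. The owned vertices of a clique contribute at most

$$\sum_{i=1}^{\Delta+1}\ln(4\Delta/i)\le(\Delta+1)\ln(4e)<3(\Delta+1).$$

So at most $5N/g$ covers remain. Altogether $\varphi\le7N/g$, and $\varphi_f/\varphi\ge g/14$. $\square$

## 3. PACKING TREES WITH PRESCRIBED HUBS

In this section $V$ is partitioned into $T$, a set $Y$ of hubs, and a set $W$ that contains an end of every edge. A *link* is a path with interior in $W$, one end in $T$, and the other end in $T\cup Y$. It is a *$T$-link* if both ends are terminals, and a *hub link* otherwise. Paths are called *disjoint* if they share no node of $W$.

Let $H_1,\dots,H_q\subseteq Y$ be disjoint. For $Z\subseteq W$, let $G_j(Z)$ be the multigraph on $T\cup H_j$ whose edges are the links that have both ends in this set and avoid $Z$. Let $c_j(Z)+1$ be its number of components.

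**THEOREM 3.1.** *Suppose that $\sum_jc_j(Z)\le|Z|/36$ for all $Z\subseteq W$. Then the graphs $G_j(\emptyset)$ have connected spanning subgraphs whose links, over all $j$, are pairwise disjoint. In particular, $\varphi\ge q$.*

### 3.1 Tools

Given a digraph on $W\cup T$, a *route* is a directed path that lies in $W$ until it ends in $T$. A *linkage* of $N\subseteq W$ is a family of disjoint routes, one from each node of $N$. The sets having a linkage are the independent sets of a matroid, called a *gammoid* [Mason 1972].

For every $N$ there is an independent set $\operatorname{sep}(N)$ of size $\operatorname{rank}(N)$ such that

$$\operatorname{cl}(N)=\{v:\text{ every route from }v\text{ meets }\operatorname{sep}(N)\}.$$

To see this, take a minimum $N$–$T$ separator $Z\subseteq W$ that cuts off as many nodes as possible. By Menger's theorem it is a basis of $\operatorname{cl}(N)$, and every node it cuts off lies in $\operatorname{cl}(N)$. If some $v\in\operatorname{cl}(N)$ were not cut off, a minimum separator for $Z\cup\{v\}$ would contradict the choice of $Z$.

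We also use the following matroid form of the topological Hall theorem of Aharoni and Haxell [2000]. Here $(-1)$-connected means nonempty.

**THEOREM 3.2** [Aharoni and Berger 2006, Theorem 4.5]. *Let a matroid and a simplicial complex have the same finite ground set $\Omega$. Suppose that for every $A\subseteq\Omega$ with $r=\operatorname{rank}(\Omega)-\operatorname{rank}(\Omega\setminus A)\ge1$, the subcomplex induced on $A$ is $(r-2)$-connected. Then some base is a face.*

Call a complex *$m$-conical* if, for every set $I$ of at most $m$ vertices, there is a vertex $v$ such that $\sigma\cup\{v\}$ is a face for every face $\sigma\subseteq I$. The next lemma and its proof follow [Holmsen et al. 2016, Lemma 4.4].

**LEMMA 3.3.** *For $r\ge1$, a $(2r-2)$-conical complex is $(r-2)$-connected.*

PROOF. The case $r=1$ is immediate. For $r\ge2$, cover the complex by its closed vertex stars, which are contractible. For $2\le i\le r$, an intersection of $i$ stars is $(2r-2-i)$-conical, as one sees by adding their centres to $I$. By induction it is $(r-1-i)$-connected. In particular any $r$ stars meet, so the nerve is $(r-2)$-connected.

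The nerve theorem [Björner 2003] says that a complex is $m$-connected if the nerve of a cover is, and every nonempty intersection of $i$ members is $(m+1-i)$-connected. Apply it with $m=r-2$. $\square$

### 3.2 A fractional solution on shortest paths

Delete the nodes of $W$ that cannot reach $T$ through $W$. Given weights $\ell>0$ on $W$, the *length* of a $T$-link is the weight of its interior. The length of a hub link is twice the weight of its interior. Let $d(v)$ be the least weight of a path from $v$ through $W$ to $T$, counting $v$ itself, and let $d=0$ on $T$.

**LEMMA 3.4.** *There are weights $\ell>0$ and random minimum-length spanning trees $B_j$ of $G_j(\emptyset)$ such that each node of $W$ lies on at most $1/18$ links of $B_1,\dots,B_q$ in expectation.*

PROOF. We first bound minimum spanning trees for arbitrary $\ell>0$, using nearest terminals as in [Mehlhorn 1988]. For $\theta>0$ let

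$$Z_\theta=\{v\in W:d(v)-\ell(v)<\theta\le d(v)\}.$$

Walking from a terminal end shows that a link avoiding $Z_\theta$ has $d<\theta$ throughout its interior. The nearest terminals of consecutive nodes on it are therefore equal or joined by a link shorter than $2\theta$. A hub end is joined to the nearest terminal of its neighbour by such a link as well.

So the links shorter than $2\theta$ leave at most $c_j(Z_\theta)+1$ components in $G_j(\emptyset)$. The total length of the $q$ minimum spanning trees is then at most

$$2\int_0^\infty\sum_jc_j(Z_\theta)\,d\theta\le\frac1{18}\int_0^\infty|Z_\theta|\,d\theta=\frac{\ell(W)}{18}.$$

By continuity this also holds for $\ell\ge0$.

Let a $T$-link put load 1 on each interior node, and a hub link load 2. By LP duality, there are distributions on spanning trees with expected load at most $1/18$ at every node. Among these, minimize the total expected load, and let $\ell'\ge0$ be optimal multipliers for the node constraints. By complementary slackness, each tree in the support has minimum length for $\ell=1+\ell'$. $\square$

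Fix these weights. Routes now refer to the acyclic digraph with an arc $v\to v'$ whenever $v\in W$ is adjacent to $v'\in W\cup T$ and $d(v)=\ell(v)+d(v')$. Let $\Pi_j(L)$ be the partition of $T\cup H_j$ into the components formed by links shorter than $L$. Two routes from $v$ together have weight at most $2d(v)-\ell(v)$. Hence

$$d(v)\le L/2\ \Longrightarrow\ \text{all routes from }v\text{ end in one class of }\Pi_j(L).\tag{3}$$

An *item* is a pair $(j,P)$ where $P$ is a link of some tree in the support of $B_j$. If $P$ has length $L$, its ends lie in different classes of $\Pi_j(L)$. So no terminal can be joined to both ends by shorter links (or be equal to one end and so joined to the other). This gives the following structure.

- If $P$ is a hub link, its *source* is the node next to the hub. The rest of $P$ is a route from the source, and the source has $d=L/2$.
- If $P$ is a $T$-link, choose an interior node $v$, its *middle*, such that each side of $P-v$ has weight at most $L/2$. Its *sources* are the neighbours of $v$ on $P$ that lie in $W$. From any interior node, the lighter of the two subpaths to an end of $P$ is a route. So the sources have $d\le L/2$, while $d(v)\ge L/2$.

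The *core* of an item consists of its sources and its middle, if it has one. A *realization* of the item is obtained by replacing the routes from its sources with arbitrary routes from the same nodes. By (3), this is a link joining the same two classes of $\Pi_j(L)$. Its interior is that of at most two disjoint routes. A set of items is *compatible* if its members have pairwise disjoint realizations.

For each $j$ and $L$, view the items $(j,P)$ of length $L$ as edges on the classes of $\Pi_j(L)$. Let $\mathcal M$ be the direct sum of the resulting graphic matroids. Every outcome $(B_1,\dots,B_q)$ is a base of $\mathcal M$. By induction on $L$, as in Kruskal's algorithm, any realizations of the items of a base connect each set $T\cup H_j$. It remains to find a compatible base.

### 3.3 Rerouting

We use the following *splicing* observation. Suppose that $S$ is compatible, its cores lie in $N$, and $\mathcal L$ is a linkage of $\operatorname{sep}(N)$. Then $S$ has disjoint realizations that avoid every route disjoint from $\mathcal L$.

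Indeed, take disjoint realizations, stop the route from each source at its first node in $\operatorname{sep}(N)$, and continue along $\mathcal L$. The middles and the retained initial parts lie in $\operatorname{cl}(N)$, whereas only the first nodes of the routes of $\mathcal L$ do. So the new realizations are disjoint. A route disjoint from $\mathcal L$ misses $\operatorname{sep}(N)$, and hence misses $\operatorname{cl}(N)$.

**LEMMA 3.5.** *Every set $A$ of items has a compatible subset $S$ such that some set of at most $3|S|$ nodes of $W$ meets $P$ for all $(j,P)\in A$.*

PROOF. Scan the $T$-link items in nondecreasing order of length, and then the hub link items. Add an item to $S$ whenever compatibility is preserved. Let $N$ be the union of the cores of the final $S$. We show that $\operatorname{sep}(N)$ works.

Suppose that $(j,P)\in A$, of length $L$, avoids $\operatorname{sep}(N)$. Then its core avoids $\operatorname{cl}(N)$, so it was rejected, say when the current set was $S'$. For each of its sources $x$, the set $\operatorname{sep}(N)\cup\{x\}$ has a linkage. By splicing, $S'$ can be realized disjointly from a route from $x$. For a hub link this contradicts the rejection.

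Now let $P$ be a $T$-link with middle $v$. All sources of $S'$ and of $P$ have $d\le L/2\le d(v)$, and $d$ strictly decreases along routes. Since $v\notin N$, no realization of $S'$ uses $v$. So we are done unless $P$ has two sources $x,y$.

In that case, restrict the digraph to the nodes of $W$ with $d\le L/2$. By (3), all routes from one weak component end in the same class of $\Pi_j(L)$. So $x$ and $y$ lie in different components. Use the routes found for $x$ inside the component of $x$, and the routes found for $y$ elsewhere. All of these avoid the middles. This realizes $S'\cup\{(j,P)\}$ disjointly, a contradiction. $\square$

**LEMMA 3.6.** *Let $S$ be compatible, and let $I$ be any set of items with $|S|>3|I|$. Then there is one item of $S$ that can be added to every compatible subset of $I$, preserving compatibility.*

PROOF. We use a rerouting argument in the style of Pym [1969]. Split disjoint realizations of $S$ into a family $\mathcal R$ of disjoint routes. Let $N$ be the union of the cores of $I$. Choose a linkage $\mathcal L$ of $\operatorname{sep}(N)$ with as few arcs outside $\mathcal R$ as possible.

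If $\mathcal L$ meets $R\in\mathcal R$ in $W$, consider the last such node on $R$. The route of $\mathcal L$ through it could be continued along $R$, so by minimality it already is. Each route of $\mathcal L$ finishes along at most one member of $\mathcal R$. Hence $\mathcal L$ meets at most $3|I|$ of the realizations. Choose an item whose realization it misses, and splice. $\square$

PROOF OF THEOREM 3.1. Apply Theorem 3.2 to $\mathcal M$ and the complex of compatible sets. For $A$ and $r$ as in that theorem, every base has at least $r$ items in $A$. With $S$ from Lemma 3.5, Lemma 3.4 gives $r\le3|S|/18$. So $|S|\ge6r>3(2r-2)$. By Lemma 3.6 the subcomplex on $A$ is $(2r-2)$-conical, and Lemma 3.3 finishes the proof. $\square$

## 4. CHOOSING THE HUBS

We begin the proof of Theorem 1.1(b). Write $\Phi=\varphi_f$ and $\gamma=\gamma(t,\Phi)$. If $\Phi<t^{100}$, then $\gamma=\Omega(\log t)$ and (1) suffices. Bounded $\Phi$ is trivial. So assume that $\Phi\ge t^{100}$ and that $\Phi$ exceeds a sufficiently large absolute constant. Subdivide every edge once, which changes neither $\varphi$ nor $\varphi_f$. Set

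$$b=e^{\gamma-1},\qquad s=\frac{t}{100b^2},\qquad D=145,\qquad\kappa=2(D+3),\qquad\psi=\frac{\Phi}{40D}.$$

Since $t/b\le\ln\Phi$, the number $K$ of subsets of $T$ of size at most $s$ satisfies $K\le(et/s)^s\le\Phi^{0.1}$.

Given a set $Y$ of hubs, let $W$ be the set of other Steiner nodes. There are two kinds of *pieces*.

- A *spider* (compare [Klein and Ravi 1995]) is a hub, its *centre*, together with walks called *legs* that run from it through $W$ to terminals.
- A *strand* is a walk through $W$ between two distinct terminals. It has one leg to each end, each being the whole walk. We give it an artificial centre of its own.

The *type* $S_h$ of a piece $h$ is the set of terminals at which its legs end. A *system* is a finite family of pieces with weights $x(h)\ge0$ that total at most 1 at each centre. For a partition $\Pi$ of $T$, let $|S/\Pi|$ be the number of classes that meet $S$.

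**THEOREM 4.1.** *There are a set $Y$ of original Steiner nodes and two systems $\mathcal X_1,\mathcal X_2$ with no common centre such that the following hold.*

*(i) There is a family of disjoint links in which every hub is an end of 144 links.*

*(ii) In each system, the legs through any node of $W$ have total weight at most $\kappa$, and $\sum_hx(h)|S_h|\le3t\Phi$.*

*(iii) For every partition $\Pi$ of $T$, $\ \sum_{h\in\mathcal X_1}x(h)(|S_h/\Pi|-1)\ge\psi(|\Pi|-1)$.*

*(iv) Let $U\subseteq T$ with $2\le|U|\le s$. There are numbers $y_U(h,S)\ge0$, for $h\in\mathcal X_2$ and $S\subseteq S_h$ with $2\le|S|\le s$, such that $\sum_Sy_U(h,S)\le x(h)$. Moreover, the hyperedge capacities $\sum_hy_U(h,S)$ admit a fractional packing, of value $\psi$, of connected hypergraphs containing $U$.*

PROOF. Take an optimal fractional packing $(x_F)$ in which all leaves are terminals, and root each tree at a terminal. Call a Steiner node $v$ *heavy* if $\sum_{F\ni v}x_F(\deg_F(v)-2)\ge D$, and *light* otherwise. There are at most $t\Phi/D$ heavy nodes.

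*Branches.* In each $F$, mark one child of every Steiner node $v$. From $v$, start a path through each unmarked child and follow marked children to a terminal (compare [Borchers and Du 1997]). These paths have disjoint interiors within $F$.

Summing over $F$ gives a flow in which every heavy node emits at least $D$ units and at most one unit passes through any Steiner node. By flow integrality, every heavy node starts $D$ paths to $T$, with all interiors disjoint. Choose these with minimum total length.

Cut each path at the first heavy node or terminal after its start, and call the initial part a *branch*. At most one branch enters any heavy node. The branches contain no directed cycle: otherwise we could delete the branches of the cycle and give the rest of each path to the node at which it now starts. So the branches form a rooted forest, with copies of terminals as leaves.

*Hubs.* Each heavy node *closes* one of its $D$ branches uniformly at random. A heavy node at the lower end of a closed branch is a hub. A root of the forest is a hub with probability $1/D$. Each heavy node also gets a uniformly random colour in $\{1,2\}$. All choices are independent.

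Continuing each of the 144 open branches of a hub downward along open branches proves (i).

A *descent* from a heavy node follows uniformly random open branches down to a terminal. A descent from a terminal is trivial. Averaged over the closing choices, a descent is the uniform downward walk in the forest.

*The systems.* The *key nodes* of $F$ are its terminals and heavy nodes. For each component formed by the light nodes of $F$, list the adjacent key nodes in depth-first order. Join consecutive ones by their paths in $F$, called *segments*. The segments form a tree $F'$ on the key nodes, and a light node $v$ lies on at most $\deg_F(v)$ of them. Root $F'$ at a terminal.

The system $\mathcal X_i$ has the following pieces. Each weight is split among the outcomes of the descents according to their probabilities, and strands with equal ends are dropped.

1. For each $F$ and each hub $v\in F$ of colour $i$, a spider of weight $x_F$. One leg is a descent from $v$. For every non-hub child $c$ of $v$ in $F'$, another leg is the segment from $v$ to $c$ followed by a descent from $c$.
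2. For each $F$, each terminal $v$ and each non-hub child $c$ of $v$ in $F'$, a strand of weight $x_F$. It is the segment from $v$ to $c$ followed by a descent from $c$.
3. For each heavy non-hub $v$, a strand of weight 1. It consists of two descents from $v$ through a uniformly random pair of distinct open branches.

Descents of total weight at most 3 start at each heavy node. By induction down the forest, descents of weight at most 4 visit it, and weight at most 1 uses any branch. Segments put weight at most $D+2$ on a light node. Counting strands twice gives the bound $\kappa$.

Each edge of $F'$ accounts for at most two legs, and each heavy node for further legs of total weight at most 2. This gives the bound $3t\Phi$, and (ii) follows.

*Expected capacities.* Fix $i$, and let $\bar x(S)$ be the expected weight of the pieces of type $S$ in $\mathcal X_i$. We claim that the capacities $\bar x$ admit a fractional packing, of value $2\psi$, of connected spanning hypergraphs on $T$.

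By LP duality it suffices to prove $\sum_S\bar x(S)w(S)\ge2\psi$ whenever $w\ge0$ gives every such hypergraph weight at least 1. Replace $w(S)$ by the least weight of a connected hypergraph containing $S$, which does not increase it. Now $w$ is monotone, vanishes on singletons, has $w(T)\ge1$, and satisfies

$$w(S\cup S')\le w(S)+w(S')\quad\text{whenever }S\cap S'\ne\emptyset.\tag{4}$$

In particular, $w$ defines a distance between terminals.

For heavy $v$, let $e_v$ be the expected distance between the ends of two uniform downward walks through a random pair of distinct branches at $v$. The pieces of kind 3 contribute $(1-1/D)\sum_ve_v$ in expectation.

By the triangle inequality, two independent uniform downward walks from $v$ end at expected distance at most $2e_v$. So there is a fixed terminal $r(v)$ whose expected distance from the end of a descent is at most $2e_v$. For terminals put $r(v)=v$ and $e_v=0$.

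Consider a key node $v$ of $F$. Let $Q_v$ consist of $v$ and its children in $F'$, and let $Q'_v$ omit the children that are hubs. Let $\mathcal E_v$ be the event that $v$ is a terminal or a hub of colour $i$. It has probability at least $1/(2D)$.

Condition on $\mathcal E_v$, and regard each closing choice and each root's coin as uniform in $\mathbb Z_D$. Shifting all the unconditioned choices by 1 preserves their distribution, and no child of $v$ is a hub both before and after the shift. By (4),

$$\mathrm E[w(r(Q'_v))\mid\mathcal E_v]\ge\tfrac12w(r(Q_v)).$$

Moving the end of each descent to its representative, and using (4) again, shows that the pieces of kind 1 or 2 belonging to $(F,v)$ contribute in expectation at least

$$x_F\Big(\frac{w(r(Q_v))}{4D}-2\sum_{c\in Q_v}e_c\Big).$$

For each $F$, the sets $r(Q_v)$ form a connected spanning hypergraph, and each key node lies in at most two sets $Q_v$. So kinds 1 and 2 contribute at least $\Phi/(4D)-4\sum_ve_v$. Adding five times the contribution of kind 3 gives at least $\Phi/(4D)$. All contributions are nonnegative, so their sum is at least $\Phi/(20D)=2\psi$. This proves the claim.

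*Concentration.* Consider a statistic $\sum_hx(h)f(S_h)$, where $f$ is fixed and takes values in $[0,t]$. It depends on at most $t\Phi$ independent choices. Changing the closed branch at $v$ affects pieces with a descent through $v$, of weight at most 4. It also changes the status of at most two nodes, each of which affects pieces of weight at most 3. So the statistic changes by at most $10t$, and the same bound holds for the other choices.

By the bounded differences inequality [McDiarmid 1989], the statistic is within $\Phi^{0.7}$ of its mean, except with probability $\exp(-\Phi^{0.3})$.

For (iii), use $f(S)=|S/\Pi|-1$. By the claim, the mean is at least $2\psi(|\Pi|-1)$.

For (iv), take the packing from the claim. In the incidence graph of each hypergraph, keep a minimal subtree containing $U$. Each hyperedge $S$ then disappears or shrinks to a set $S'$ with $2\le|S'|\le|U|$. Let $k_U(S,S')$ be the fraction of $\bar x(S)$ used as $S'$, and set $y_U(h,S')=x(h)k_U(S_h,S')$. The capacity of $S'$ is a statistic whose mean is its load in the shrunken packing. The deviations reduce the value of this packing by at most $K\Phi^{0.7}\le\psi$.

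We used at most $t^t+K^2$ statistics, so some outcome satisfies all the bounds. $\square$

## 5. ASSIGNING THE HUBS

Let $C$ be a sufficiently large absolute constant, with $\Phi$ large in terms of $C$. Put

$$q=\lfloor\Phi/(C\gamma)\rfloor,\qquad u=\lceil\Phi^{0.2}\rceil.$$

Note that $t^{t+1}2^{K-u}=o(1)$ and $Ku+tu=o(q)$. Also $tu=o(qs)$, because $s\ge1/(100t)$.

### 5.1 What a cut can destroy

For each partition $P$ of $T$, fix a smallest set $Z_P\subseteq W$ that meets every $T$-link between different classes. For $X\in P$, let $W_X$ be the set of nodes of $W\setminus Z_P$ that can reach $X$ through $W\setminus Z_P$. These sets are disjoint. Give $W_X$ the gammoid whose routes are all paths through $W_X$ to $X$.

For each piece $h$ and each class $X$ meeting $S_h$, fix one leg ending in $X$. Call $h$ *blocked* at $X$ if this leg meets $Z_P$. If $h$ is a spider that is not blocked at $X$, its *port* at $X$ is the node of this leg next to the centre.

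Given $Z\subseteq W$, we always take $P$ to be the partition of $T$ formed by the $T$-links that avoid $Z$. Then $|Z_P|\le|Z|$, and the numbers $z_X=|Z\cap W_X|$ sum to at most $|Z|$. A spider is *severed* at $X$ if it has a port at $X$ and all routes from the port meet $Z$. A piece whose type meets $X$ is *attached* to $X$ if it is neither blocked nor severed there.

We need three facts.

- **(F1)** The ports of the spiders severed at $X$ have rank at most $z_X$.
- **(F2)** If $N\subseteq W_X$ has rank $z$, the spiders of a system with port in $\operatorname{cl}(N)$ have total weight at most $\kappa z$. This is because their legs meet $\operatorname{sep}(N)$.
- **(F3)** A spider attached to $X$ has a link from its centre to $X$ that avoids $Z$. A strand is attached to at most one class.

In a *sample of rate $p\le1$* from a system, the centres independently select at most one piece each, and $h$ is selected with probability at most $p\,x(h)$.

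**LEMMA 5.1.** *With probability $1-o(1)$, for every $P$ there are at most $2p\kappa|Z_P|+tu$ pairs $(h,X)$ with $h$ sampled and blocked at $X$.*

PROOF. Let $\xi_h\le t$ count the classes at which $h$ is blocked, so that $\sum_hx(h)\xi_h\le\kappa|Z_P|$. Let $\xi$ be the sum over the sample. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathrm E\,e^{\xi/t}\le\exp(2p\kappa|Z_P|/t)$. So the bound fails for a given $P$ with probability at most $e^{-u}$. $\square$

### 5.2 The first stage

For $H\subseteq Y$, let $\Pi(H,Z)$ be the partition of $T$ induced by the links that have both ends in $T\cup H$ and avoid $Z$. Let $\Pi\vee U$ be obtained from $\Pi$ by merging the classes that meet $U$.

**LEMMA 5.2.** *There are disjoint sets $H'_1,\dots,H'_q$ of hubs that are centres in $\mathcal X_1$, and nonempty sets $U_j\subseteq T$, such that $|U_j|\le\max\{1,s\}$ for at least $7q/8$ indices, and*

$$\sum_j\big(|\Pi(H'_j,Z)\vee U_j|-1\big)\le|Z|/144\quad\text{for all }Z\subseteq W.$$

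PROOF. Sample $\mathcal X_1$, selecting $h$ with probability exactly $x(h)$. Give each sampled piece to a uniformly random index. Let $A_j$ be the set of pieces of index $j$, and let $H'_j$ be the set of centres of its spiders. Put

$$\lambda=\ln(2\cdot10^5\,C\gamma b^2),\qquad\Lambda=288(\lambda+4\kappa+2)=O(\gamma+\ln C).$$

*Few connections are lost.* Fix $P$ and $X$, and let $\mu_X$ be the weight of the spiders that have a port at $X$. The expected number of sets $B$ of $z$ such sampled spiders is at most

$$\mu_X^z/z!\le\exp(\lambda z+\mu_Xe^{-\lambda}).$$

Given that $B$ is sampled, let $\xi$ count the other sampled spiders whose ports are spanned by those of $B$. By (F2), $\mathrm E\,e^\xi\le e^{2\kappa z}$. We take a union bound over all $B$, as in [Karger 1998]. Except with probability $\sum_{z\ge0}e^{-z-u}$, every sampled $B$ has

$$\xi\le(\lambda+2\kappa+1)|B|+\mu_Xe^{-\lambda}+u.$$

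Apply this with the ports of $B$ forming a basis of the severed ports. Use (F1), Lemma 5.1 and $\sum_X\mu_X\le3t\Phi$. With probability $1-o(1)$, for every $Z$, the number of pairs $(h,X)$ with $h$ sampled and either blocked or severed at $X$ is at most

$$(\lambda+4\kappa+2)|Z|+3t\Phi e^{-\lambda}+2tu\ \le\ \Lambda|Z|/288+qs/50.\tag{5}$$

*Weakly crossed partitions have few classes.* Let $m_j$ be the largest $m\ge0$ for which some partition $\Pi$ with $m+1$ classes satisfies

$$\sum_{h\in A_j}(|S_h/\Pi|-1)\le\Lambda m.$$

Keep each piece of $A_j$ with probability $1/2$. Let $\chi+1$ be the number of components of the hypergraph on $T$ formed by the types of the kept pieces.

Suppose $m_j\ge1$, and take a partition attaining it. The pieces that meet more than one class have at most $2\Lambda m_j$ incidences with classes. So we can choose $\lceil m_j/2\rceil$ classes, each met by at most $4\Lambda$ such pieces. Each chosen class becomes isolated with probability at least $2^{-4\Lambda}$, and some class is not chosen. Hence $\mathrm E\,m_j\le2^{4\Lambda+1}\mathrm E\,\chi$.

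We bound $\mathrm E\,\chi$ by the argument of [Cheriyan and Salavatipour 2007; Călinescu et al. 2009]. Suppose first that the pieces arrive by independent Poisson processes of rates $x(h)$. By (iii), when the components form the partition $\Pi$, their number falls at expected rate at least $\psi(|\Pi|-1)$. At time $1/(2q)$ its expected excess over 1 is therefore at most $te^{-\psi/(2q)}$.

In our actual sample, each centre supplies at most one piece, namely $h$ with probability $x(h)/(2q)$. Switch from the Poisson rule to this rule one centre at a time. The expected number of components cannot increase, since the decrease caused by several hyperedges is at most the sum of their separate decreases. Thus

$$\mathrm E\,m_j\le2^{4\Lambda+1}\,t\,e^{-C\gamma/(80D)}\le s/200$$

for large $C$. By Markov's inequality, we can fix an outcome satisfying (5) and $\sum_jm_j\le qs/100$.

*Choosing the sets $U_j$.* Write $\delta_j(Z)=|\Pi(H'_j,Z)|-1$ and $\delta=\sum_j\delta_j$. By (F3), all classes of $P$ to which a piece of $A_j$ is attached lie in one class of $\Pi=\Pi(H'_j,Z)$. So index $j$ accounts for at least $\sum_{h\in A_j}(|S_h/\Pi|-1)$ of the pairs in (5). Either this sum exceeds $\Lambda\delta_j(Z)$, or $\delta_j(Z)\le m_j$. Hence

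$$\delta(Z)\le|Z|/288+qs/32.$$

Let $Z^*$ maximize $\delta(Z)-|Z|/144$. The maximum is nonnegative, so $\delta(Z^*)\le qs/16$. Let $U_j$ contain one terminal from each class of $\Pi(H'_j,Z^*)$. At least $7q/8$ indices have $\delta_j(Z^*)\le s/2$, and these have $|U_j|\le\max\{1,s\}$.

For any $Z$, the members of $U_j$ lie in different classes of $\Pi(H'_j,Z\cup Z^*)$. So the sum in the lemma is at most $\delta(Z\cup Z^*)-\delta(Z^*)$. By the choice of $Z^*$, this is at most $|Z|/144$. $\square$

### 5.3 The second stage

Discard the indices with $|U_j|>\max\{1,s\}$. An index with $|U_j|=1$ needs nothing more, and receives the hypergraph with no edges. Summing over the other remaining indices, define

$$y(h,S)=\frac1q\sum_jy_{U_j}(h,S),\qquad\beta_S=\sum_hy(h,S).$$

By (iv), each index has a distribution on connected hypergraphs containing $U_j$, such that each $S$ is used at most $(q/\psi)\beta_S$ times in expectation. These are at most $K$ constraints. In a basic solution, therefore, all but $K$ indices use a single hypergraph $\mathcal H_j$.

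Discard the exceptional indices, and also those that use a set $S$ with $\beta_S<u$. This removes at most $K+Ku$ indices. Each $S$ is now used $n_S\le(q/\psi)\beta_S$ times.

Let $M=144$ and $p=1/(288\kappa)$. For each remaining $j$ and each $S\in\mathcal H_j$, create a *group* of $2M+2$ slots with label $S$. Each centre of $\mathcal X_2$ independently selects at most one pair $(h,S)$, with probability $p\,y(h,S)$.

By the Chernoff bound, with probability $1-o(1)$ every label $S$ in use is selected at least $p\beta_S/2$ times. For large $C$ it has at most $p\beta_S/4$ slots. In this event, fill the slots of each label by a uniformly random injection into the selected pairs with that label. For distinct slots $i$ with labels $S_i$,

$$\Pr[\text{the slots are filled, and slot }i\text{ holds }h_i\text{ for all }i]\le\prod_i\frac{4y(h_i,S_i)}{\beta_{S_i}}.\tag{6}$$

Indeed, the pairs are selected with probability at most $\prod_ip\,y(h_i,S_i)$, and each slot chooses among at least $p\beta_{S_i}/4$ unused pairs.

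**LEMMA 5.3.** *With probability $1-o(1)$, for every $Z$ and every $X\in P$, at most $z_X/M+u$ groups have more than $M$ members severed at $X$.*

PROOF. Suppose that the set $J$ of such groups is larger. Choose $M+1$ severed members in each. For $I\subseteq J$, let $\rho(I)$ be the rank of the chosen ports of the groups in $I$, with equal ports treated as parallel elements.

Take $I$ minimizing $\rho(I)-M|I|$. By (F1) the minimum is below $-Mu$, so $|I|>u$. Minimality gives $\rho(I)\le\rho(I')+M|I\setminus I'|$ for all $I'\subseteq I$. By the matroid intersection theorem, the chosen ports of $I$ have a basis with at most $M$ elements from each group.

So in each group of $I$ we can name $M$ *ordinary* slots and one *extra* slot, such that the ordinary ports together span all the extra ports. This event depends on $P$ and $X$ but no longer on $Z$. We bound its probability.

Let $I$ have $r_S$ groups with label $S$, and $r$ groups in all. Given these numbers, there are at most $3^{(2M+2)r}\prod_S(en_S/r_S)^{r_S}$ ways to choose the groups and name the slots.

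Fix the pieces in the ordinary slots. Let $\nu_S$ be the sum of $y(h,S)$ over the spiders $h$ whose ports they span. By (F2), $\sum_S\nu_S\le\kappa Mr$. The inequality of arithmetic and geometric means gives

$$\prod_S\nu_S^{r_S}\le\prod_S(\kappa Mr_S)^{r_S}.$$

Now sum (6), first over the pieces in the extra slots and then over those in the ordinary slots. Since $n_S/\beta_S\le q/\psi\le40D/C$, the probability for the given numbers $(r_S)$ is at most

$$\big(3^{2M+2}\,4^{M+1}\,e\kappa M\,q/\psi\big)^r\le4^{-r}$$

for large $C$. There are at most $2^{r+K}$ choices of $(r_S)$. Summing over $r\ge u$, $P$ and $X$ gives at most $t^{t+1}2^{K+1-u}=o(1)$. $\square$

### 5.4 Completing the proofs

PROOF OF THEOREM 1.1(b). Fix an outcome of the second stage that satisfies Lemmas 5.1 and 5.3. For each remaining index, let $H_j$ consist of $H'_j$ and the centres of the spiders in its groups. These sets are disjoint.

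Consider any $Z\subseteq W$. Call a pair formed by a group and a class $X\in P$ meeting its label *bad* if some member is blocked at $X$, or more than $M$ members are severed at $X$. The number of bad pairs is at most

$$2p\kappa|Z|+|Z|/M+2tu=2|Z|/144+2tu.$$

If a pair is not bad, more than half of the group is attached to $X$. Any two such classes of one group share an attached member. By (F3), they lie in the same class of $\Pi=\Pi(H_j,Z)$. So a group with label $S$ is in at least $|S/\Pi|-1$ bad pairs.

Since $\mathcal H_j$ is connected and contains $U_j$, index $j$ has at least $|U_j/\Pi|-1$ bad pairs. Also

$$|\Pi|-1\le\big(|\Pi(H'_j,Z)\vee U_j|-1\big)+\big(|U_j/\Pi|-1\big).$$

A component of $G_j(Z)$ without terminals is an isolated hub. By (i), there are at most $|Z|/144$ of these over all $j$. Together with Lemma 5.2, this gives

$$\sum_jc_j(Z)\le|Z|/36+2tu.$$

Add $72tu$ new nodes to $W$, each adjacent to every terminal and every hub. If a set $Z$ omits a new node, then all $c_j(Z)$ vanish. If it contains them all, the last inequality gives the hypothesis of Theorem 3.1. Apply that theorem and discard the trees that use a new node. We obtain

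$$\varphi\ge7q/8-K-Ku-72tu\ge q/2=\Omega(\Phi/\gamma).\qquad\square$$

PROOF OF COROLLARY 1.2. For fixed $t$, the dynamic program of Dreyfus and Wagner [1971] finds a Steiner tree of minimum element weight in polynomial time. This separates the dual LP, so the ellipsoid method computes $\varphi_f$. If $\varphi_f\ge2^t$, then $\gamma(t,\varphi_f)<2$, and $\varphi_f$ is within a factor $2c_2$ of $\varphi$.

Otherwise $\varphi<2^t$, and we compute it exactly. Enumerate the shapes of the trees and their at most $t2^t$ branching nodes. Test each choice with the polynomial-time algorithm for a fixed number of disjoint paths [Robertson and Seymour 1995]. $\square$

## 6. CONCLUDING REMARKS

With $\Phi=3$, the examples of Section 2 have $O(t)$ nodes and ratio $\Omega(\log n)$. So the bound of Cheriyan and Salavatipour is optimal as a function of $n$ alone. Theorem 1.1 shows that an optimum of $\exp(t^{1-o(1)})$ is both necessary and sufficient to improve $O(\log t)$ by more than a constant factor.

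We have made no attempt to optimize the constants, and $c_2$ is very large. Two questions remain. What is the best constant when $\varphi_f$ is arbitrarily large compared with $t$? And can the trees of Theorem 1.1(b) be found in polynomial time for fixed $t$? The main obstacle to the latter is our use of Theorem 3.2.
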